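# THE NUMBER OF CONSTRAINTS THAT EXPLAINS A FALSE POSITIVE: A SHARP LAW FOR MONOTONE STATISTICS OF INDEPENDENT FEATURES

Claude

*Autonomous unpublished manuscript*

**Abstract:** A significant result of a randomization test can be explained by fixing features of the data to their observed values until the result is no longer significant. Pure noise is sometimes significant too, and then it also receives an explanation. We determine how long that explanation can be. Suppose that the $n$ features are independent under the null hypothesis and that the test statistic is nondecreasing in each. Then the null probability that more than $k<n$ constraints are needed at level $\alpha$ is at most $\alpha^{n/(n-k)}$. A single statistic attains this bound for all $k$ and $\alpha$. The bound is met by simply fixing the features with the smallest individual p-values, whereas greedy maximization of the global p-value can violate it. The length of an explanation thus becomes a calibrated measure of evidence. We also treat monotone statistics under two dependent null models. For Markov random fields, a nontrivial bound holds when $k$ exceeds the vertex cover number, and none holds below it. For 0–1 vectors with a fixed sum, the Kruskal–Katona theorem gives a bound that is attained at a discrete set of levels.

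**Keywords:** Hypothesis testing, randomization, explanation size, Brunn–Minkowski inequality, Kruskal–Katona theorem.

## 1 INTRODUCTION

A method that summarizes data should come with an account of what it reports on noise. We give such an account for the method of Lijffijt, Papapetrou, Vuokko and Puolamäki [13], which explains a significant data set by the smallest set of constraints that lifts its p-value to a threshold $\alpha$.

For example, Lijffijt et al. explain unusual years of temperature data by sets of months. They point out that about 5% of the years would be significant even in random data, and they tabulate how many months the significant years require. Most need one month, and a few need seven. It is tempting to regard a year that needs seven months as stronger evidence against the null hypothesis. To justify this, we must know how often chance produces such a year.

The size of the smallest explanation is the optimum of a problem that is NP-hard in general, and its distribution depends on the test statistic. We show that it nevertheless obeys a simple law. Throughout, the statistic is assumed to be *monotone*, that is, nondecreasing in each feature.

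The contributions are the following:

- For $n$ independent features, more than $k<n$ constraints are needed with null probability at most $\alpha^{n/(n-k)}$, and sorting the features by their individual p-values meets this bound (Theorem 4).
- The bound is sharp. For $1\le k\le n-2$ we characterize the statistics that attain it at every level (Theorem 5).
- Under the same assumptions, the greedy algorithm of [13] can use all $n$ constraints where two suffice, with a probability that does not decrease with $n$ (Theorem 6).
- The bound extends to data with some non-null features (Theorem 7), and it has counterparts for Markov random fields (Theorems 9 and 10) and for 0–1 vectors with a fixed sum (Theorem 13).

Section 2 describes the question informally and Section 3 reviews earlier work. Section 4 develops the theory. Section 5 applies it to time series and to binary data.

## 2 FRAMEWORK

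We draw the test sample from the null model itself and search for its smallest explanation. With probability at least $1-\alpha$ the sample is not significant and the explanation is empty. Our subject is the remaining event.

Consider twelve independent months and $\alpha=0.05$. Suppose that a year is scored by its *least* unusual month, and let $M$ be the largest of the twelve monthly p-values. A random year scores at least as high only if all its months have p-values at most $M$, so the global p-value is $M^{12}$. After any six months are fixed, it is $M^6$. Six months therefore fail to explain the year exactly when $M^6<0.05$, which has probability $0.05^2=0.0025$.

This statistic is stubborn, because fixing one month does little. We might expect a more elaborate statistic to be worse, since fixing some months could change how the others are scored. Our main theorem says that no monotone statistic is worse, for any number of months and any threshold.

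The reason is a selection effect. Once the most unusual months are fixed, the remaining months are known to be comparatively ordinary. The constrained null model does not use this knowledge and redraws them from their full distribution. Hence the redrawn year tends to score higher than the observed one. The Brunn–Minkowski inequality measures this advantage exactly.

## 3 RELATED WORK

The minimal set problem is due to Lijffijt et al. [13], who prove NP-hardness and show that a greedy algorithm is optimal when the constrained p-values obey a product formula. The journal version [12] adds an inapproximability theorem and an approximation guarantee in a special case. The same optimization appears for classifiers under the name of $\delta$-relevant sets [15]. These works study the cost of finding an explanation of a given sample. We are not aware of an earlier result on the null distribution of its size beyond the two consequences of standard arguments described below.

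Hanhijärvi et al. [9] repeatedly constrain the pattern with the smallest individual p-value. When the features are independent, these p-values do not change between iterations, and their order of selection is the one we analyze.

Partial conjunction tests [1, 16] discard the $k$ smallest of $n$ p-values and combine the rest, or maximize a combined p-value over all subsets of size $n-k$. The argument for their validity gives the bound $\alpha$ in our setting. They are known to be conservative under the global null; Liang et al. [11] correct this for Gaussian statistics.

In those tests, the p-value of a subset depends only on the features in that subset. The same holds in our setting when the statistic is additive. In that special case, the bound $\alpha^{n/(n-k)}$ for the smallest explanation follows at once from Finner's form of the Loomis–Whitney inequality [4]. For a general monotone statistic every constrained p-value depends on all features, and Finner-type inequalities fail (Section 4.2).

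Work on influential coalitions asks how many coordinates must be controlled to bias a function. For monotone Boolean functions on $[0,1]^n$, Chattopadhyay and Gurumukhani [3] recently showed that $O(n/\sqrt{\log n})$ coordinates can force one of the two outputs with any fixed probability below one. Friedgut [7] improved this to $O(n/\log n)$. A coalition chooses its values and its target, whereas an explanation must use the observed values and must reach the observed statistic. Our extremal statistic corresponds to Friedgut's example [6] of a function that small coalitions cannot push upwards.

Our geometric tools are classical. We use the Brunn–Minkowski inequality [8] and Lovász's form of the Kruskal–Katona theorem [14]. The shifting step in Lemma 12 is the one in Frankl's proof of the latter [5].

## 4 THEORY

We first fix notation and give examples. We then prove the main bound and derive its consequences.

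### 4.1 Formal Definitions

The null model is the law of a vector $X=(X_1,\dots,X_n)$ of real *features*. A test statistic is a Borel function $T:\mathbb R^n\to\mathbb R$. It is *monotone* if it is nondecreasing in every coordinate. Given a test sample $x$, constraint $i\in[n]$ requires $X_i=x_i$. As in [13], the p-value of a set $I\subseteq[n]$ of constraints is

$$p(I)=\Pr\big(T(X)\ge T(x)\mid X_I=x_I\big).$$

For independent features this means $p(I)=\Pr(T(x_I,X_{-I})\ge T(x))$, which is defined for every $x$. Otherwise we use regular conditional distributions. For $0<\alpha<1$, put

$$p_k=\max_{|I|\le k}p(I),\qquad K_\alpha=\min\{|I| : p(I)\ge\alpha\}.$$

Since $p([n])=1$, the *explanation size* $K_\alpha$ is well defined, and $K_\alpha>k$ holds exactly when $p_k<\alpha$. From now on the test sample is random. It follows the null model unless we say otherwise.

We use the validity of p-values in the following form. If $Z$ is a real random variable and $G(s)=\Pr(Z\ge s)$, then $\Pr(G(Z)\le\alpha)\le\alpha$.

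The *individual p-value* of feature $i$ is

$$U_i=\Pr(X_i>x_i)+\xi_i\Pr(X_i=x_i),$$

where the $\xi_i$ are auxiliary independent uniform variables that break ties. Under the null, $U_i$ is uniform on $(0,1)$, and $x_i=Q_i(U_i)$ almost surely for a nonincreasing quantile function $Q_i$. For independent features we may therefore take the test sample to be a uniform point $u\in(0,1)^n$, with statistic

$$t(u)=T(Q_1(u_1),\dots,Q_n(u_n)).$$

This leaves every $p(I)$ unchanged. If $T$ is monotone, then $t$ is nonincreasing.

We write $I_k$ for the indices of the $k$ smallest individual p-values, $|\cdot|$ for the volume of a subset of Euclidean space, and $z_+=\max(z,0)$. A set $D\subseteq(0,1)^m$ is a *down-set* if $y\in D$ and $0<y'\le y$ coordinatewise imply $y'\in D$.

### 4.2 Examples

*The max-p statistic.* Let $t(u)=-M$, where $M=\max_i u_i$. Then $p(I)=M^{n-|I|}$ for every $I$, and so

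$$\Pr(K_\alpha>k)=\Pr(M^{n-k}<\alpha)=\alpha^{n/(n-k)}\qquad(0\le k<n).\tag{1}$$

These p-values obey the product formula $p(\{i,j\})=p(\{i\})p(\{j\})/p(\emptyset)$ of [13].

*A non-monotone statistic.* Let $t(u)$ be the fractional part of $u_1+\dots+u_n$. It stays uniform as long as one feature is free, so $p(I)=p(\emptyset)$ for all $I\ne[n]$. Hence $\Pr(K_\alpha=n)=\alpha$, and monotonicity cannot be dropped.

*Interacting features.* For an additive statistic, the p-values of two complementary sets of constraints are independent. Both are then at most $\alpha$ with probability at most $\alpha^2$. This fails for monotone statistics in general.

Take $n=2N$ and $t(u)=-s$, where $s=\min_{i\le N}\max(u_i,u_{N+i})$. This is a version of the tribes function [2]. We have $p(\emptyset)=1-(1-s^2)^N$ and $p([N])=1-(1-s)^c$, where $c=\#\{i\le N:u_i\le s\}$. As $N\to\infty$, $s$ is of order $N^{-1/2}$ and $c/(Ns)\to1$ in probability. Thus $p([N])-p(\emptyset)\to0$ in probability, and the same holds for the other half of the features. Both halves leave the sample significant with probability tending to $\alpha$. A proof of the general bound must therefore use more than a fixed partition of the features.

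### 4.3 Problem Definitions

We consider two problems for independent features and monotone statistics.

**Problem 1 Calibration Problem.** *Given $n$, $k$ and $\alpha$, find the largest possible value of $\Pr(K_\alpha>k)$.*

**Problem 2 Selection Problem.** *Find a rule that selects $k$ constraints without consulting $T$, and leaves the sample significant with no greater probability than this value.*

### 4.4 The Worst-Case Null Distribution

The Brunn–Minkowski inequality [8] states that nonempty bounded open sets $F,C\subseteq\mathbb R^m$ satisfy $|F+C|^{1/m}\ge|F|^{1/m}+|C|^{1/m}$. If equality holds, then $F$ and $C$ agree up to null sets with homothetic convex bodies [8, 10].

**Lemma 3** *Let $a,b\in(0,1)$, and let $D\subseteq(0,1)^m$ be a down-set with $|D|\le b^m$. Then*

$$|D\cap(a,1)^m|\le(b-a)_+^m .$$

*If $a<b$ and equality holds, then $(0,b)^m\subseteq D\subseteq(0,b]^m$.*

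**Proof** The boundary of a down-set is null, so the interior $F$ of $D\cap(a,1)^m$ has the same volume as that set. We may assume that $F$ is nonempty. Let $C=(-a,0)^m$. Every point of $F+C$ has positive coordinates and lies below a point of $D$, so $F+C\subseteq D$. Hence

$$|F|^{1/m}+a\le|F+C|^{1/m}\le b,$$

which is the inequality.

If equality holds, then $F$ is, up to a null set, an axis-parallel cube of side $b-a$. For any $y\in F$, the set $F$ contains $\prod_i(a,y_i)$, so this cube is $(a,b)^m$. Every point of $(0,b)^m$ thus lies below a point of $F$ and belongs to $D$. A point of $D$ outside $(0,b]^m$ would contribute further positive volume, contrary to $|D|\le b^m$. ∎

**Theorem 4** *Let the features be independent and let $T$ be monotone. For $0\le k<n$ and $0<\alpha<1$,*

$$\Pr(K_\alpha>k)\le\Pr(p_k\le\alpha)\le\Pr\big(p(I_k)\le\alpha\big)\le\alpha^{n/(n-k)}.$$

**Proof** The first two inequalities follow from the definitions. For $k=0$ the third is the validity of $p(\emptyset)$. Let $k\ge1$, $m=n-k$ and $b=\alpha^{1/m}$.

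Fix a set $I$ of size $k$, with complement $S$, and fix $v\in(0,1)^I$. At the test sample $(v,y)$, where $y\in(0,1)^S$, we have

$$p(I)=G_v(t(v,y)),\qquad G_v(s)=|\{y':t(v,y')\ge s\}|.$$

Define

$$D_{I,v}=\{y:G_v(t(v,y))\le\alpha\}.$$

Both $G_v$ and $t$ are nonincreasing, so $D_{I,v}$ is a down-set. Validity gives $|D_{I,v}|\le\alpha=b^m$.

Outside a null set of ties, $I_k=I$ holds at $(v,y)$ exactly when $y\in(\max v,1)^S$. By Fubini's theorem and Lemma 3,

$$\Pr\big(p(I_k)\le\alpha\big)=\sum_{|I|=k}\int\big|D_{I,v}\cap(\max v,1)^S\big|\,dv\le\sum_{|I|=k}\int(b-\max v)_+^m\,dv.\tag{2}$$

The last expression is the volume of the cube $(0,b)^n$, split according to the positions and values of the $k$ smallest coordinates. It equals $b^n=\alpha^{n/(n-k)}$. ∎

Together with Equation (1), this solves Problems 1 and 2. The proof treats each pair $(I,v)$ separately. It therefore remains valid if the statistic changes with the set of constraints, as [13] permits, provided that each statistic used is monotone in the free features.

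### 4.5 Extremal Statistics

The worst case is essentially unique. A statistic attains it at all levels only if it differs from the max-p statistic by nothing more than the way it breaks ties.

**Theorem 5** *Let the features be independent, let $T$ be monotone, and fix $1\le k\le n-2$. The following are equivalent:*

*(a) $\Pr(K_\alpha>k)=\alpha^{n/(n-k)}$ for every $\alpha\in(0,1)$;*

*(b) $t(u)>t(u')$ for all $u,u'\in(0,1)^n$ with $\max u<\max u'$.*

**Proof** Put $m=n-k\ge2$. Assume (b), and let $M=\max u$. For any $I$, the inequality $t(u_I,y)\ge t(u)$ forces all coordinates of $y$ to be at most $M$. Thus $p(I)\le M^{n-|I|}$. Almost surely $\max u_{I_k}<M$, and then every $y\in(0,M)^m$ gives $t(u_{I_k},y)>t(u)$. Hence $p_k=M^m$ almost surely, and (a) follows.

Assume (a). Then (2) is an equality for every $b\in(0,1)$. By the equality case of Lemma 3, for each $b$, each $I$ of size $k$, and almost every $v\in(0,b)^I$, we have $(0,b)^S\subseteq D_{I,v}\subseteq(0,b]^S$. A point of $D_{I,v}$ has a smaller p-value than a point outside it, and hence a strictly larger statistic. For these $v$, therefore,

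$$t(v,y)>t(v,y')\quad\text{whenever }\max y<b<\max y'.\tag{3}$$

Now let $\max u<\max u'=u'_j$, and choose $0<\varepsilon<\min(\min u',\max u)$. We claim the following. Suppose that $\max z<b<b'<1$, $\varepsilon<b$ and $i\ne j$. Then there is a point $z'$ such that

- $t(z')<t(z)$ and $\max z'<b'$;
- $z'_i<\varepsilon$, and $z'_l<\varepsilon$ for every $l\ne j$ with $z_l<\varepsilon$.

To see this, choose a set $S$ of size $m$ that contains $i$ and $j$, and let $I$ be its complement. Choose $v\ge z_I$ in $(0,b)^I$ for which (3) holds, so close to $z_I$ that coordinates below $\varepsilon$ stay below $\varepsilon$. Let $y'_j\in(b,b')$, and let $y'_l=\varepsilon/2$ for the other $l\in S$. Then $z'=(v,y')$ satisfies $t(z)\ge t(v,z_S)>t(z')$, which proves the claim.

Choose levels $\max u<b_1<\dots<b_n=u'_j$. Starting from $u$, apply the claim once for each $i\ne j$, using consecutive pairs of levels. The final point $z$ has $z_j<u'_j$ and $z_l<\varepsilon$ for all $l\ne j$. Thus $z\le u'$, and $t(u)>t(z)\ge t(u')$. ∎

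### 4.6 Sorting Versus Greedy Selection

Algorithm 1 evaluates at most $n+1$ global p-values. If it returns more than $k$ constraints, then $p(I_k)<\alpha$. Its output size therefore obeys the bound of Theorem 4. By Equation (1), exhaustive search has no better worst-case null distribution, although it may return a smaller set on a particular sample.

---

**Algorithm 1** Selection by individual p-values.

SORTED($\alpha$) {Input: threshold $\alpha$. Output: a set $I$ with $p(I)\ge\alpha$.}
Sort the features by increasing $U_i$, and let $k\leftarrow0$.
**while** $p(I_k)<\alpha$ **do**
  Let $k\leftarrow k+1$.
**end while**
**return** $I_k$

---

The greedy algorithm of [13, Algorithm 2] instead adds, at each step, the constraint that gives the largest global p-value. It stops when this p-value reaches $\alpha$.

**Theorem 6** *For every $n\ge3$ there are independent features and a monotone additive statistic with the following properties for every $\alpha\in(0,1)$. We always have $K_\alpha\le2$, but the greedy algorithm returns all $n$ constraints with null probability at least $(\alpha/15)^2$.*

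**Proof** Let $t(u)=u_1^{-2}+u_2^{-2}$. Then $p(I)$ equals $p(\emptyset)$, $u_2$, $u_1$ or $1$, according as $I\cap\{1,2\}$ is $\emptyset$, $\{1\}$, $\{2\}$ or $\{1,2\}$. In particular, $K_\alpha\le2$.

Put $c=\alpha/3$, and suppose that $u_1,u_2\in[c,1.2c]$. This event has probability $(\alpha/15)^2$. A fresh sample $y$ satisfies $t(y)\ge t(u)$ if $\min(y_1,y_2)\le c/\sqrt2$, and only if $\min(y_1,y_2)\le1.2c$. Since $c<1/3$,

$$\max(u_1,u_2)\le1.2c<\sqrt2\,c-c^2/2\le p(\emptyset)\le2.4c<\alpha.$$

Either of the first two constraints alone lowers the p-value, while the others leave it unchanged. The greedy algorithm therefore takes constraints $3,\dots,n$ first. It must then take both remaining constraints to reach $\alpha$. ∎

By comparison, Algorithm 1 returns all $n$ constraints with probability at most $\alpha^n$. At $\alpha=0.05$, the greedy algorithm exceeds this bound already for $n=4$.

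### 4.7 Data with Non-Null Features

We keep the product null model for computing p-values, but change the law of the test sample. We say that the sample has *$r$ non-null features* if the following holds for a fixed set $R$ of size $r$. The features in $R$ have an arbitrary joint law. The other features have their null laws, and are independent of one another and of the features in $R$.

**Theorem 7** *Let $T$ be monotone, and let the test sample have $r$ non-null features. For $r\le k<n$,*

$$\Pr(K_\alpha>k)\le\Pr(p_k\le\alpha)\le\alpha^{(n-r)/(n-k)},$$

*and the bound can be attained.*

**Proof** Condition on the observed values $x_R$. The function $T(x_R,\cdot)$ is a monotone statistic of $n-r$ independent null features. Its p-value under constraints $J$ is $p(R\cup J)$. Apply Theorem 4 to it with $k-r$ constraints.

For equality, take uniform null features on $[0,1]$, let $T(x)=\min_i x_i$, and set the features in $R$ to $1$. Then $p(I)=M^{n-|I|}$, where $M$ is distributed as the maximum of $n-r$ independent uniform variables. ∎

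**Corollary 8** *Under the same assumptions, let $0<\delta\le\alpha$. With probability at least $1-\delta$,*

$$r>n-(n-K_\alpha+1)\,\frac{\log\delta}{\log\alpha}.$$

**Proof** Put $\rho=\log\delta/\log\alpha\ge1$ and $m=\lfloor(n-r)/\rho\rfloor$. The displayed inequality fails exactly when $K_\alpha>n-m$. This is impossible if $m=0$. Otherwise $r\le n-m<n$, and Theorem 7 bounds the probability by $\alpha^{(n-r)/m}\le\alpha^\rho=\delta$. ∎

For $\delta=\alpha$ this is the usual partial conjunction bound $r\ge K_\alpha$. The corollary shows that an explanation computed at level $\alpha$ also gives a bound at any higher confidence fixed in advance.

### 4.8 Dependent Features

We return to test samples drawn from the null model, which may now be dependent. Suppose it is a Markov random field on a graph $G$ with vertex set $[n]$. We use only one consequence of this: features that are pairwise nonadjacent are conditionally independent given all the others. Let $\tau$ be the size of a smallest vertex cover of $G$.

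**Theorem 9** *Let $W\subseteq[n]$. Suppose that the features in $W$ are conditionally independent given the others, and that $T$ is nondecreasing in the features in $W$. For $n-|W|\le k<n$,*

$$\Pr(K_\alpha>k)\le\alpha^{|W|/(n-k)}.$$

*In particular, for a Markov random field and a monotone statistic, $\Pr(K_\alpha>k)\le\alpha^{(n-\tau)/(n-k)}$ for $\tau\le k<n$.*

**Proof** Condition on the features outside $W$, and spend $n-|W|$ constraints on them. Theorem 4 applies to the conditional law of $X_W$ with the remaining $k-n+|W|$ constraints, which leave $n-k$ features free. For the last statement, let $W$ be the complement of a smallest vertex cover. ∎

This improves on the trivial bound $\alpha$ as soon as $k>\tau$. For $k<\tau$ no improvement is possible, on any graph.

**Theorem 10** *For every graph $G$ with at least one edge and every $\varepsilon>0$, there are a Markov random field on $G$ and a monotone statistic such that $\Pr(K_\alpha=\tau)\ge\alpha-\varepsilon$ for all $\alpha\in(0,1)$.*

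**Proof** Number the edges $e=1,2,\dots$, and choose an integer $L\ge\max(2,1/\varepsilon)$. Let the variables $Z_e$ be independent and uniform on $\{0,\dots,L-1\}$. For an edge $e=\{i,j\}$ with $i<j$, put $Z_{i,e}=Z_e$ and $Z_{j,e}=L-1-Z_e$. Define

$$X_i=\sum_{e\ni i}L^eZ_{i,e}.$$

Knowing $X_i$ is equivalent to knowing $Z_e$ for the edges at $i$. The mass function of $X$ is a constant times a product of indicators. Each vertex contributes an indicator that its value has the above form, and each edge an indicator that its two digits are complementary. Hence $X$ is a Markov random field on $G$.

Take two distinct values of $Z$, and let $e$ be the largest index at which they differ. In passing from one to the other, the feature at one end of $e$ increases and the feature at the other end decreases. Thus no two points in the support of $X$ are comparable in the coordinatewise order.

On the support, set $T=\sum_eZ_e\bmod L$. At any other point $x$, let $T(x)$ be the largest value of $T$ at a support point below $x$, or $-1$ if there is none. By incomparability, this statistic is monotone.

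If $I$ is a vertex cover, then $p(I)=1$. Otherwise some $Z_e$ remains free and $T$ remains uniform, so $p(I)=p(\emptyset)$. Therefore $K_\alpha=\tau$ whenever $p(\emptyset)<\alpha$. Since $p(\emptyset)$ is uniform on $\{1/L,\dots,1\}$, this has probability at least $\alpha-1/L$. ∎

### 4.9 Relation to Sampling

In practice $p(I)$ is estimated from $B$ independent samples of the constrained null model. The estimate is $\hat p(I)=(1+H)/(1+B)$, where $H$ counts the samples whose statistic is at least the observed one.

**Corollary 11** *Under the assumptions of Theorem 4, for $1\le j\le B$,*

$$\Pr\Big(\hat p(I_k)\le\frac{j}{B+1}\Big)\le\prod_{i=j}^{B}\frac{i}{i+n/(n-k)},$$

*with equality for the max-p statistic.*

**Proof** Given the test sample and $I_k$, the count $H$ is binomial with parameters $B$ and $p(I_k)$. Realize it as the number of independent uniform variables $V_1,\dots,V_B$ that are at most $p(I_k)$. Then $H\le j-1$ exactly when $p(I_k)<V_{(j)}$, the $j$th smallest of them. By Theorem 4 this has probability at most $E\big[V_{(j)}^{n/(n-k)}\big]$, and Equation (1) gives equality for the max-p statistic. The variable $V_{(j)}$ has the $\mathrm{Beta}(j,B+1-j)$ distribution, and its moment is the stated product. ∎

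## 5 APPLICATIONS

We consider one application to time series and one to binary data. The second requires a discrete version of the main theorem.

### 5.1 Time Series

**Problem Setting**

A sample consists of twelve monthly temperatures, and a constraint fixes one month. Let $X_j$ be the absolute deviation of month $j$ from its null mean. The statistic of [13] is $\sum_jX_j$, and the months are modeled as independent. Fixing a temperature then has the same effect as fixing $X_j$. Theorem 4 applies to this statistic and to every other nondecreasing function of the deviations.

If the twelve temperatures only form a Markov chain, we apply Theorem 9 with $W$ consisting of alternate months. The features are then the deviations for the months in $W$ and the temperatures themselves for the other months.

**Results**

Table 1 lists the resulting bounds. With independent months, the event that a year needs at least seven months has null probability at most $0.0025$, whatever monotone statistic is used. For a Markov chain, the same conclusion holds for years that need at least ten months.

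Table 1: Upper bounds on $\Pr(K_{0.05}>k)$ for twelve months.

| $k$ | 0 | 2 | 4 | 6 | 8 | 10 |
|---|---|---|---|---|---|---|
| Independent | 0.05 | 0.0275 | 0.0112 | 0.0025 | $1.3\cdot10^{-4}$ | $1.6\cdot10^{-8}$ |
| Markov chain | 0.05 | 0.05 | 0.05 | 0.05 | 0.0112 | $1.3\cdot10^{-4}$ |

The experiment in [13] estimates the null model from other years, so these numbers apply to it only approximately.

### 5.2 Binary Data with a Fixed Margin

**Problem Setting**

Order $N$ units from the most extreme to the least extreme. The data is a 0–1 vector with $n$ ones, which we identify with a set $A\subseteq[N]$ of size $n$. Under the null hypothesis $A$ is uniform among such sets. This is the null model of a two-sample permutation test, and of a single matrix row with a fixed sum.

Here we call $T$ *monotone* if replacing an element of $A$ by a smaller element outside $A$ never decreases $T(A)$. The one-sided rank-sum and difference-of-means statistics are examples. A constraint fixes one of the observed ones. Thus, for $I\subseteq A$, the value $p(I)$ is the fraction of the $n$-sets $A'\supseteq I$ that satisfy $T(A')\ge T(A)$. We define $p_k$ and $K_\alpha$ as before, and $I_k$ is now the set of the $k$ smallest elements of $A$.

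**Results**

For real $x$, let $c_j(x)=\binom xj$ if $x\ge j$, and $c_j(x)=0$ otherwise. We have $c_j(x)+c_{j+1}(x)\le c_{j+1}(x+1)$. Indeed, this is Pascal's identity for $x\ge j+1$, and it is immediate for smaller $x$. Telescoping gives

$$\sum_{d\ge0}c_j(x-d)\le c_{j+1}(x+1).\tag{4}$$

A family of $m$-subsets of an ordered set is *shifted* if it is closed under replacing an element of a member by a smaller element not in that member. We use Lovász's form of the Kruskal–Katona theorem [14, Problem 13.31]: if a family has $\binom ym$ sets of size $m$, where $y\ge m$ is real, then at least $\binom y{m-1}$ sets of size $m-1$ are contained in its members.

**Lemma 12** *If a shifted family $\mathcal D$ of $m$-sets has at most $c_m(x)$ members, then at most $c_m(x-d)$ of them avoid the first $d$ elements.*

**Proof** The members that avoid the first element form a shifted family $\mathcal D_0$ on the remaining elements. By induction it suffices to treat $d=1$. Suppose that $\mathcal D_0$ is nonempty, and write its size as $\binom ym$ with $y\ge m$. At least $\binom y{m-1}$ sets of size $m-1$ lie in its members. Adding the first element to any of these gives a member of $\mathcal D$, because $\mathcal D$ is shifted. Thus $\mathcal D$ has at least $\binom ym+\binom y{m-1}=\binom{y+1}m$ members. It follows that $y\le x-1$. ∎

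**Theorem 13** *Let $T$ be monotone, $0\le k<n\le N$ and $m=n-k$. For real $x\in[m,N-k]$, put $\alpha=\binom xm\big/\binom{N-k}m$. Then*

$$\Pr(p_k\le\alpha)\le\Pr\big(p(I_k)\le\alpha\big)\le\binom{x+k}{n}\Big/\binom Nn.$$

*If $x$ is an integer, both inequalities are equalities for $T(A)=-\max A$.*

**Proof** The first inequality holds because $p_k\ge p(I_k)$. For $k=0$ the second is validity, so let $k\ge1$.

Fix a $k$-set $I$ with largest element $k+d$. There are $\binom{k+d-1}{k-1}$ such sets. Let $\mathcal D_I$ consist of the $m$-sets $E\subseteq[N]\setminus I$ for which the sample $I\cup E$ has $p(I)\le\alpha$. By monotonicity, $\mathcal D_I$ is shifted on $[N]\setminus I$. By validity, it has at most $\binom xm$ members.

The sample $I\cup E$ has $I_k=I$ exactly when $E$ avoids the first $d$ elements of $[N]\setminus I$. By Lemma 12, the number of samples with $p(I_k)\le\alpha$ is at most

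$$\sum_{d\ge0}\binom{k+d-1}{k-1}c_m(x-d)=\sum_{d_1,\dots,d_k\ge0}c_m(x-d_1-\dots-d_k)\le c_n(x+k).$$

The last step applies (4) $k$ times.

Now let $T(A)=-s$, where $s=\max A$. Every $I\subseteq A$ satisfies

$$p(I)=\prod_{i=|I|}^{n-1}\frac{s-i}{N-i},$$

which is nondecreasing in $|I|$. Hence $p_k=\binom{s-k}m\big/\binom{N-k}m$. This is at most $\alpha$ exactly when $s\le x+k$. For integer $x$, that event has probability $\binom{x+k}n\big/\binom Nn$. ∎

The parameter $x$ covers every level from $1/\binom{N-k}m$, the smallest possible value of $p(I_k)$, up to $1$. As $N\to\infty$ with $n$, $k$ and $\alpha$ fixed, we have $x/N\to\alpha^{1/m}$, and the bound tends to $\alpha^{n/(n-k)}$. If zeros may be fixed as well as ones, the upper bound remains valid, but we do not claim that it is still attained.

## 6 CONCLUSIONS AND FUTURE WORK

We have determined the worst-case null distribution of the size of the smallest explanation for monotone statistics of independent features. The worst case is the max-p statistic, and sorting by individual p-values achieves the optimal guarantee. The size of an explanation can therefore be calibrated without knowing which monotone statistic produced it.

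Several questions remain for dependent null models. Theorem 10 locates the threshold for Markov random fields, but we have not shown that the exponent in Theorem 9 is optimal on every graph. We also do not know whether the full bound $\alpha^{n/(n-k)}$ survives under positive dependence, for instance for log-supermodular densities. Finally, our results do not cover itemset constraints on matrices with both margins fixed.
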